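\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\INF}{\mathsf{INF}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\title{Instance-Optimal Data Smoothing for Long-Tailed Preferences in Bandit RLHF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
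\maketitle

\begin{abstract}
Reward models trained on long-tailed preference data overfit, and policies trained against them overoptimize. We ask how much of this is avoidable. We study the multi-armed bandit formulation of RLHF, with Bradley--Terry--Luce preferences and both responses drawn independently from a reference policy. Nothing is assumed about the number of arms, their coverage, or the size of the rewards. We construct a single learner whose expected test cross-entropy from $n$ comparisons is, on every instance, within $O(n^{-1/85})$ of that of the best learner that ignores the names of the arms, even one designed for that instance. Tabular maximum likelihood, its pessimistic version and Iterative Data Smoothing can all miss this optimum by a constant. At KL budgets $o(\log n)$, the win rate of the resulting policy is non-decreasing in the budget and matches that of every such competitor, up to a vanishing expected error. This learner is not computationally efficient. A second learner comes within any fixed $\epsilon$ of the optimal cross-entropy in linear time, once $n$ exceeds a threshold depending only on $\epsilon$. For general pairwise preferences, no learner can be instance optimal.
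\end{abstract}

\section{Introduction}

Reinforcement Learning from Human Feedback (RLHF) fits a reward model to comparisons between responses, and then moves a reference policy toward responses with high predicted reward. Each stage has a well-known way of failing:
\begin{itemize}
\item \textbf{Reward overfitting:} further training of the reward model raises its test cross-entropy \citep{ouyang}.
\item \textbf{Reward overoptimization:} further optimization of the policy lowers its true quality \citep{gao}.
\end{itemize}
\citet{ids} reproduce both failures in a multi-armed bandit and trace them to the long tail of the data, where many responses are compared only a few times. Their remedy, Iterative Data Smoothing (IDS), replaces hard labels with soft ones. It is designed to fit frequently compared arms while leaving rare arms near their initial value, and to do so without confidence intervals or a bounded reward family.

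IDS, early stopping, weight decay and pessimism are different guesses about how to treat the tail. Worst-case theory cannot choose among them. When a constant fraction of the probability lies on rarely seen arms, no method is consistent, and the usual error bounds are of constant order. The best treatment also depends on the problem, since rare responses may be better than common ones, or worse, or more variable. This leads to the question of this paper: \emph{is there one way to smooth preference data that is as good as every other, on every problem?}

\subsection{Main Results}

We show that there is, in the bandit model with Bradley--Terry--Luce (BTL) preferences and with both responses drawn independently from the reference policy $\pi_0$. Call a learner \emph{symmetric} if it does not use the names of the arms. Let $\OPT_n$ be the smallest expected test cross-entropy of a symmetric learner on a given instance $(\pi_0,r^\star)$. The minimizing learner may depend on the instance. It knows every probability and every reward, and lacks only their assignment to names.

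\begin{itemize}
\item \textbf{Reward learning.} One learner has expected test cross-entropy at most $\OPT_n+Cn^{-1/85}$ for every number of arms, every $\pi_0$ and every real reward vector (Theorem~\ref{thm:main}). The constant $C$ is universal. There is no prior on the rewards, and they may depend on $\pi_0$ in any way.
\item \textbf{Policy learning.} Consider KL budgets up to $\Lambda$. The win rate obtained by optimizing the learned reward is non-decreasing in the budget, and is at least that obtained from any symmetric reward learner. Both statements hold up to an expected error of $C(\Lambda+1)/\log n$ (Theorem~\ref{thm:policy}).
\item \textbf{Computation.} The learner above evaluates an expensive posterior. A second learner simply averages the labels of comparisons whose neighborhoods look alike. For each fixed $\epsilon$ it runs in linear time and attains $\OPT_n+\epsilon$ on all instances, provided $n\ge n_0(\epsilon)$ (Theorem~\ref{thm:fast}).
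\end{itemize}
The standard tabular methods miss $\OPT_n$ by a constant on some instances (Proposition~\ref{prop:existing}). If the BTL assumption is dropped, so does every learner (Proposition~\ref{prop:general}).

The main obstacle is that a rare arm is compared with other rare arms. Its evidence depends on theirs, and so on across the dataset. In such coupled problems the optimal loss can drop abruptly at a critical sample size, so the slight advantage of knowing the instance might be worth a constant. We prove that this never happens under the BTL model, because its likelihood respects the order of the rewards.

\subsection{Related Work}

\paragraph{RLHF and Learning from Comparisons.}
Pessimism and $\chi^2$-regularization bound the suboptimality of a policy in terms of coverage, model complexity and the reward range \citep{principled,zhan,huang}. \citet{aouad} study how the attainable gain scales with the KL budget and the number of comparisons. For BTL estimation, error bounds are known in terms of the spectral gap or the effective resistances of the comparison graph \citep{shah,hendrickx,chen,yangma}; see \citet{fang} for a survey. These bounds do not identify the best attainable loss when most arms are compared a bounded number of times. Closer to that regime, \citet{diel} estimate the distribution of i.i.d.\ rewards under a round-robin schedule, and \citet{cantwell} propose belief propagation for ranking. \citet{gu} apply empirical Bayes methods to paired comparisons. \citet{elalaoui} show that local algorithms are Bayes optimal on amenable graphs, given a known model and some side information, and that this can fail on random graphs.

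\paragraph{Competitive Estimation.}
Our benchmark comes from compound decision theory \citep{robbins}. The closest earlier results concern estimating a discrete distribution. There, one estimator competes with all symmetric estimators \citep{orlitsky,valiant}, and \citet{han} obtain the optimal regret up to logarithmic factors. In that problem each symbol has its own count, and the counts are nearly independent. We know of no earlier guarantee of this kind for comparisons, where each observation couples two unknown parameters.

\paragraph{Techniques.}
We use the progressive mixture rule \citep{yangbarron}, the pooling idea of \citet{good}, and the sequential Gumbel representation of a partition function \citep{hazan}. Sorting copies of a log-supermodular model is the idea behind the inequalities of \citet{ahlswede} and \citet{ruozzi}. \citet{chatterjee} uses the same order structure to exclude replica symmetry breaking in the random field Ising model.

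\section{Formulation}

\textbf{Notations.} We write $[K]=\{1,\dots,K\}$ and $\sigma(s)=1/(1+e^{-s})$. Entropy $H$, mutual information $I$ and divergence $\KL$ are in nats. The letter $C$ denotes a universal constant that may change from line to line.

\subsection{RLHF in Multi-Armed Bandits}

An \emph{instance} consists of a number of arms $K$, a reference policy $\pi_0$ with full support on $[K]$, and a reward vector $r^\star\in\mathbb R^K$. The dataset $\cD=\{(a_i,a_i',y_i)\}_{i=1}^n$ consists of independent comparisons with
\[
a_i,a_i'\overset{\text{i.i.d.}}{\sim}\pi_0,\qquad
\Pp(y_i=1\mid a_i,a_i')=\sigma\big(r^\star(a_i)-r^\star(a_i')\big).
\]
This is the bandit model of \citet{ids} with comparison distribution $\pi_0\otimes\pi_0$. An arm may be compared with itself, in which case the label is a fair coin.

Each comparison has two \emph{slots}. Group the $2n$ slots according to the arm that fills them, and call the groups \emph{nodes}. Each comparison is then a directed edge between two nodes. The resulting \emph{comparison graph} $G_n$ records which slots hold the same arm, but not which arm it is. The degree of a node is its number of slots.

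\subsection{Overfitting in Reward Learning}

A \emph{learner} maps $\cD$ and a query $(a,a')$ to a soft label $p(a,a')\in[0,1]$. A reward model $\hat r$ is the special case $p(a,a')=\sigma(\hat r(a)-\hat r(a'))$. The risk is the cross-entropy on a fresh comparison $(A,A',Y)$,
\[
\cR_n(p)=-\E\big[Y\log p(A,A')+(1-Y)\log(1-p(A,A'))\big].
\]
A learner is \emph{symmetric} if its output is unchanged when one permutation of $[K]$ is applied to both the dataset and the query. We define
\[
\OPT_n=\min\{\cR_n(p):p\text{ symmetric}\},
\]
where the minimum is taken separately for each instance. It ranges in particular over tabular maximum likelihood, pessimistic maximum likelihood and IDS, with every choice of step sizes, penalty and stopping time. So $\cR_n(p)-\OPT_n$ is the part of the test loss that a better treatment of the same data could have avoided.

Treat the fresh comparison as number $n+1$. Symmetric learners are exactly the functions of $(G_{n+1},y_1,\dots,y_n)$. With $\bar p=\Pp(Y=1\mid G_{n+1},y_1,\dots,y_n)$, every symmetric $p$ therefore satisfies
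\begin{equation}\label{eq:opt}
\OPT_n=H(Y\mid G_{n+1},y_1,\dots,y_n),\qquad
\cR_n(p)-\OPT_n\ge 2\,\E\big(p(A,A')-\bar p\big)^2,
\end{equation}
the latter by Pinsker's inequality.

Call a comparison \emph{isolated} if each of its two arms appears exactly once in $\cD$. Gradient descent from zero gives these two arms opposite rewards and leaves unseen arms at zero. This remains true with weight decay or with the soft labels of IDS. The pessimistic correction in \citet{ids} then penalizes unseen arms the most. The next result applies to all of these methods.

\begin{proposition}[Standard methods are not instance optimal]\label{prop:existing}
There is $c>0$ such that, for all large $n$, some instance with rewards in $\{0,1\}$ has the following property. Suppose a symmetric learner $p$ predicts, for each isolated comparison, that at least one of its arms beats an unseen arm with probability at least $1/2$. Then $\cR_n(p)\ge\OPT_n+c$.
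\end{proposition}

The benchmark is demanding enough that symmetry alone does not make it attainable.

\begin{proposition}[Impossibility for general preferences]\label{prop:general}
Allow the probability that $a$ beats $a'$ to be arbitrary, rather than of BTL form. Then, as $n\to\infty$, every learner has $\cR_n(p)\ge\OPT_n+\log2-o(1)$ on some instance.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:negative}.

\subsection{Overoptimization in Policy Learning}

We evaluate arms and policies by their \emph{win rate} against the reference policy, as in \citet{azar}:
\[
w(a)=\sum_b\pi_0(b)\,\sigma\big(r^\star(a)-r^\star(b)\big),\qquad W(\pi)=\sum_a\pi(a)w(a).
\]
The win rate of an arm is a strictly increasing function of its reward. Remark~\ref{rem:limits} explains why we use it in place of the mean reward.

Given a learned reward $\hat r$ and a budget $\ell$, let $\hat\pi_\ell$ maximize $\E_{a\sim\pi}\hat r(a)$ subject to $\KL(\pi\|\pi_0)\le\ell$. We take the maximizer of the form $\hat\pi_\ell\propto\pi_0e^{\lambda\hat r}$, with $\lambda\in[0,\infty]$. Overoptimization means that $W(\hat\pi_\ell)$ falls as $\ell$ grows.

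For a competing reward $\tilde r$, let $\mathcal P_\ell(\tilde r)$ be the set of policies with $\KL(\pi\|\pi_0)\le\ell$ whose density $\pi/\pi_0$ is a non-decreasing function of $\tilde r$. This covers KL-regularized optimization, best-of-$N$ sampling and thresholding. A reward learner is \emph{symmetric} if permuting the arms in its input permutes its output in the same way.

\section{Methods: Hierarchical and Pattern Data Smoothing}

\subsection{Hierarchical Data Smoothing}

Algorithm~\ref{alg:hds} groups the arms by how often they appear, and learns a distribution of rewards for each group. A rare arm is thus smoothed toward other arms that are equally rare. The random model in the algorithm is only a device for producing predictions. We do not assume that it generates $r^\star$.

\begin{algorithm}[!htbp]
\caption{Hierarchical Data Smoothing $(\cD,a,a')$}\label{alg:hds}
\begin{algorithmic}[1]
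\STATE Set $v=\lceil n^{4/5}\rceil$ and $m=\lceil n^{1/4}\rceil$. Append the query as comparison $n+1$, without a label.
\STATE The \emph{class} of an arm that appears is the pair formed by its number of slots in the first $n-v$ comparisons and its number of slots in the last $v+1$.
\STATE Define a random model $\mathsf M$. Draw $\rho_0,\dots,\rho_m$ independently and uniformly from $\{0,\frac1m,\frac2m,\dots,m^2\}$. For each class, draw a distribution on $\{0,\dots,m\}$ uniformly from the simplex. Each arm $b$ independently draws a level $x_b$ from the distribution of its class. Labels follow the BTL model with rewards $\rho_{x_b}$.
\STATE \textbf{Return:} $\displaystyle \hat p(a,a')=\frac1{v+1}\sum_{t=n-v}^{n}\E_{\mathsf M}\big[\sigma(\rho_{x_a}-\rho_{x_{a'}})\mid y_1,\dots,y_t\big]$.
\end{algorithmic}
\end{algorithm}

\subsubsection{Guarantee for reward learning}

\begin{theorem}[Instance optimality]\label{thm:main}
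For every instance $(K,\pi_0,r^\star)$ and all integers $n\ge2$ and $k\ge0$, Algorithm~\ref{alg:hds} satisfies
\[
\cR_n(\hat p)\le\OPT_{n+k}+Cn^{-1/85}+C(k/n)^{1/17}.
\]
In particular, $\cR_n(\hat p)\le\OPT_n+Cn^{-1/85}$.
\end{theorem}

Appendix~\ref{app:main} contains the proof. Since the algorithm is itself symmetric, the theorem also restricts the shape of the optimal learning curve.

\begin{corollary}[No sudden improvement]\label{cor:jump}
For every instance, $n\ge2$ and $k\ge0$,
\[
0\le\OPT_n-\OPT_{n+k}\le Cn^{-1/85}+C(k/n)^{1/17}.
\]
\end{corollary}

The proof has two parts. First, $\mathsf M$ pays only $O(n^{3/4}\log n)$ nats in total for not knowing the instance. Spread over $v+1$ labels, this cost is small, so the algorithm matches an oracle that has $n-v$ comparisons. Second, we show that the missing comparisons hardly help the oracle.

For the second part, suppose that a little extra information moved many posterior rewards. Sorting the possible outcomes arm by arm does not lower their average BTL log-likelihood. The sorted outcomes would give two plausible explanations of the data, one systematically higher than the other. This contradicts the concentration of the average level of the rare arms. Lemma~\ref{lem:sort} makes the argument precise. A further step handles the unknown probabilities $\pi_0(a)$, which determine where the test comparison falls and need not be monotone in the reward.

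\subsubsection{Guarantee for policy learning}

Draw $s=\lceil\sqrt n\rceil$ further responses $b_1,\dots,b_s$ from $\pi_0$. They need no human labels. Define the scalar reward
\begin{equation}\label{eq:reward}
\hat r(a)=\frac1s\sum_{i=1}^s\hat p(a,b_i),
\end{equation}
with $\hat p$ from Algorithm~\ref{alg:hds}.

\begin{theorem}[No overoptimization of the win rate]\label{thm:policy}
Let $\hat\pi_\ell$ optimize the reward \eqref{eq:reward}. Let $\tilde r$ be computed from $(\cD,b_1,\dots,b_s)$ by any symmetric reward learner, which may be designed for the instance. For every instance, $n\ge2$ and $\Lambda\ge0$,
\begin{align*}
\E\sup_{\ell\le\ell'\le\Lambda}\big[W(\hat\pi_\ell)-W(\hat\pi_{\ell'})\big]&\le\frac{C(\Lambda+1)}{\log n},\\
\E\sup_{\ell\le\Lambda}\ \sup_{\pi\in\mathcal P_\ell(\tilde r)}\big[W(\pi)-W(\hat\pi_\ell)\big]&\le\frac{C(\Lambda+1)}{\log n}.
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:policy}. One reward serves all budgets at once, and the budget may be chosen after seeing the data.

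\begin{remark}\label{rem:limits}
Neither restriction in Theorem~\ref{thm:policy} can simply be dropped.

\emph{The budget.} Take two arms with $\pi_0(2)=1/(100n)$, $r^\star(1)=0$ and $r^\star(2)=\pm1$. Arm 2 is usually unseen. With budget $\log(100n)$, a competitor designed for the sign selects or avoids the unseen arm correctly. Any single method loses a constant for one of the signs.

\emph{The win rate.} Put half of $\pi_0$ on one arm of reward zero. Spread the rest over so many arms that none repeats, with rewards distributed as a variable $\xi$ satisfying $\E\sigma(\xi)=1/2$ and $\E\xi\ne0$. In the limit of many arms, replacing $\xi$ by $-\xi$ leaves the law of the graph and labels unchanged, but reverses which half has the higher mean reward.
\end{remark}

\subsection{Pattern Data Smoothing}

We do not know how to evaluate Algorithm~\ref{alg:hds} efficiently. Algorithm~\ref{alg:pds} uses no posterior and no optimization. It describes a frequent arm by its observed win fraction, and a rare arm by the comparisons around it. The soft label of a query is the average hard label of the held-out comparisons with the same description.

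\begin{algorithm}[!htbp]
\caption{Pattern Data Smoothing $(\cD,a,a',h)$}\label{alg:pds}
\begin{algorithmic}[1]
\STATE Set $v=\lfloor n/h\rfloor$ and $D=h^{19}$. Divide $\cD$ into $v$ pilot, $n-2v$ training and $v$ validation comparisons.
\STATE The \emph{color} of an arm is the fraction of its pilot slots that it won (zero if it has none), rounded down to a multiple of $1/D$.
\STATE Form the comparison graph of the training data, the validation data and the query. Only training edges display their labels. Call the other $v+1$ edges \emph{blank}.
\STATE Split each node of degree above $D$ into \emph{copies}, one for each slot. The \emph{class} of a copy is the color of its arm. The class of an unsplit node is its degree. Colors and degrees count as different symbols.
\STATE The \emph{pattern} of a blank edge $e$ is the isomorphism type of the subgraph of edges having an endpoint at distance less than $D$ from an endpoint of $e$. It records $e$, edge directions, displayed labels and classes.
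\STATE \textbf{Return:} $(q_1+1)/(q+2)$, where $q$ validation edges have the pattern of the query and $q_1$ of them have label $1$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Instance optimality in linear time]\label{thm:fast}
For each integer $h\ge4$ there is $n_0(h)$ such that, for every instance and every $n\ge n_0(h)$, the output $\hat p_h$ of Algorithm~\ref{alg:pds} satisfies
\[
\cR_n(\hat p_h)\le\OPT_n+Ch^{-1/17}.
\]
Once the slots are grouped by arm, the algorithm uses $O_h(n)$ operations.
\end{theorem}

We prove this in Appendix~\ref{app:fast}. Both $n_0(h)$ and the constant in the running time grow very quickly with $h$. Neither depends on $K$, $\pi_0$ or $r^\star$.

\section{Conclusions}

For BTL bandits sampled from the reference policy, one learner does asymptotically as well as the best symmetric learner for each instance. This holds for the test cross-entropy, and for the win rate at KL budgets $o(\log n)$, without coverage or boundedness assumptions.

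The results establish what is attainable, and we make no claim about practical sample sizes. The exponent $1/85$ is not optimized. We leave open the optimal exponent, whether a polynomial rate is attainable in polynomial time, and the extension to competitors that use features of the responses.

\appendix

\section{Auxiliary Lemmas}\label{app:aux}

Let $\psi(s)=s\log(e/s)$ on $[0,1]$ and $\psi(s)=1$ for $s>1$. This function is concave and non-decreasing, and it dominates the binary entropy $H_2$. We use three standard facts.

\begin{itemize}
\item[(F1)] $\E_Qf\le\KL(Q\|P)+\log\E_Pe^f$.
\item[(F2)] Let $Q$ be the law of a uniformly random arrangement of a multiset of $q$ symbols from $\{0,\dots,m\}$, with empirical distribution $\Pi$. Then $\KL(Q\|\Pi^{\otimes q})\le m\log(q+1)$. Indeed, this histogram is the most likely of at most $(q+1)^m$ histograms under $\Pi^{\otimes q}$ \citep[Section~11.1]{cover}.
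\item[(F3)] If $Y$ is binary and $\E|\Pp(Y=1\mid\mathcal G)-\Pp(Y=1\mid\cF)|\le s$, then $H(Y\mid\cF)\le H(Y\mid\mathcal G)+\psi(s)$. This follows from $|H_2(p)-H_2(p')|\le H_2(|p-p'|)$ and Jensen's inequality.
\end{itemize}

\begin{lemma}[Counts]\label{lem:counts}
In $n$ comparisons, let $N_a$ be the number of slots of arm $a$, and $\hat w_a$ the fraction of them that it won. For $t>0$:
\begin{enumerate}
\item[(i)] $\E\sum_a(\pi_0(a)-N_a/2n)^2\le1/(2n)$.
\item[(ii)] $\pi_0(a)\,\E[1/(N_a+1)]\le1/(2n)$, and hence $\pi_0(a)\Pp(N_a\le t)\le(t+1)/(2n)$.
\item[(iii)] $\E\sum_{a:N_a>t}\max\{\pi_0(a),N_a/2n\}\,|\hat w_a-w(a)|\le2/\sqrt t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (i) and (ii) are binomial computations. For (iii), write
\[
N_a(\hat w_a-w(a))=\sum_i\big[\one\{a_i=a\}(y_i-w(a))+\one\{a_i'=a\}(1-y_i-w(a))\big].
\]
The summands are independent and centered, with variance at most $\pi_0(a)$. So $\E\sum_aN_a^2(\hat w_a-w(a))^2\le n$. At most $2n/t$ arms have $N_a>t$. By Cauchy--Schwarz, the sum with weights $N_a/2n$ has mean at most $1/\sqrt{2t}$. By (i) and Cauchy--Schwarz, $\E\sum_{a:N_a>t}|\pi_0(a)-N_a/2n|\le1/\sqrt t$. Add the two bounds.
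\end{proof}

We quantize win rates rather than rewards. This is what removes the dependence on the reward range. For an integer $m\ge2$ and an offset $u\in[0,1)$, the \emph{level} of arm $a$ is $\lfloor mw(a)+u\rfloor\in\{0,\dots,m\}$. If $u$ is uniform, then for fixed $g,g'$,
\begin{equation}\label{eq:offset}
\Pp(\lfloor mg+u\rfloor\ne\lfloor mg'+u\rfloor)\le m|g-g'|.
\end{equation}

\begin{lemma}[Quantization]\label{lem:quant}
Fix $m\ge2$ and $u$, and let $c(a)$ be the level of $a$. There are multiples $0\le\rho_0\le\dots\le\rho_m\le m\log m$ of $1/m$ with the following property. For independent $a,a'\sim\pi_0$, the numbers $p^\star=\sigma(r^\star(a)-r^\star(a'))$ and $p=\sigma(\rho_{c(a)}-\rho_{c(a')})$ satisfy
\[
\E|p^\star-p|\le\frac4m,\qquad \E\,\KL(\mathsf{Ber}(p^\star)\|\mathsf{Ber}(p))\le\frac{C\log m}m.
\]
\end{lemma}

\begin{proof}
Let $\underline a$ be an arm of smallest reward in the level of $a$. Both $r^\star(a)-r^\star(a')$ and $r^\star(\underline a)-r^\star(\underline a')$ lie between $r^\star(\underline a)-r^\star(a')$ and $r^\star(a)-r^\star(\underline a')$. Since $\E w(a)=1/2$, their sigmoids differ on average by at most
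\[
1-2\E w(\underline a)=2\E[w(a)-w(\underline a)]\le2/m.
\]
List the smallest rewards of the occupied levels in increasing order. Shorten every consecutive gap that exceeds $\log m$ to $\log m$. If this changes a difference, then its old and new values have the same sign and magnitude at least $\log m$, so its sigmoid changes by at most $1/m$. Shift the list to start at zero and round down to multiples of $1/m$, which costs at most $1/(4m)$. Extend it monotonically to the empty levels. This defines $\rho$ and proves the first bound.

Suppose $c(a)>c(a')$. The reward of $a'$ is below the smallest reward of the next occupied level, so
\[
0\le\rho_{c(a)}-\rho_{c(a')}\le r^\star(a)-r^\star(a')+\log m+1/m.
\]
Since $\log\sigma$ is $1$-Lipschitz, both $p^\star/p$ and $(1-p^\star)/(1-p)$ are at most $2m$. The same holds if $c(a)<c(a')$, by symmetry, and if $c(a)=c(a')$, since then $p=1/2$. For $\alpha>\beta>0$ we have $\alpha\log(\alpha/\beta)\le(\alpha-\beta)(1+\log(\alpha/\beta))$. The divergence is therefore at most $|p^\star-p|(1+\log2m)$.
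\end{proof}

For the next lemma, fix nodes $1,\dots,J$ and $n$ edges $(j_i,j_i')$. Fix $\rho_0\le\dots\le\rho_m$ and a product distribution $\Pi=\bigotimes_j\Pi_j$ on $\{0,\dots,m\}^J$. The associated \emph{product model} is
\begin{equation}\label{eq:product}
P(x,y)=\Pi(x)\prod_{i=1}^n\sigma\big((2y_i-1)(\rho_{x_{j_i}}-\rho_{x_{j_i'}})\big).
\end{equation}
Let $S_j^R$ be the set of edges with an endpoint at distance less than $R$ from $j$, and put $S_j^\infty=[n]$. Theorem~\ref{thm:main} needs only the case $R=\infty$.

\begin{lemma}[Sorting]\label{lem:sort}
Let $(x,y,\omega)$ be finitely valued with law $Q$, and suppose $\kappa=\E\,\KL(Q_{x,y\mid\omega}\|P)<\infty$. Let $\beta\in[0,\infty)^J$ and $R\in\{1,2,\dots,\infty\}$. On an enlarged probability space there are a variable $\gamma$ independent of $(y,\omega)$, and guesses $\hat x_j\in\{0,\dots,m\}$ depending only on $(\gamma,y_{S_j^R})$, such that
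\[
\frac1m\sum_j\beta_j\E|x_j-\hat x_j|\le\|\beta\|_2\Big(\kappa+\frac{n(\rho_m-\rho_0)}{\sqrt R}\Big)^{1/2}.
\]
\end{lemma}

The guesses do not use $\omega$. So when the bound is small, the side information $\omega$ has little effect on the posterior.

\begin{proof}
\emph{Step 1: a variational bound.} Let $\gamma_j(l)$, for $j\in[J]$ and $0\le l\le m$, be independent standard Gumbel variables, shifted to have mean zero and independent of $(y,\omega)$. For any $\phi$, the maximum of $\phi(l)+\gamma_j(l)$ over $l$ has mean $\log\sum_le^{\phi(l)}$, and its maximizer has law proportional to $e^\phi$.

Call a random vector $Z$ \emph{causal} if each $Z_j$ is a function of $\gamma_1,\dots,\gamma_j$. For causal $Z$ and any $\Phi$, which may take the value $-\infty$,
\begin{equation}\label{eq:gumbel}
\E\Big[\Phi(Z)+\sum_j\gamma_j(Z_j)\Big]\le\log\sum_xe^{\Phi(x)}.
\end{equation}
To see this, put $\Phi_j(x_{\le j})=\log\sum_{x_{>j}}e^{\Phi(x)}$. Then $\E[\Phi_j(Z_{\le j})+\gamma_j(Z_j)\mid\gamma_{<j}]\le\Phi_{j-1}(Z_{<j})$. Apply this for $j=J,\dots,1$.

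Define $X_j$ recursively as the maximizer of $\log Q(x_j=l\mid x_{<j}=X_{<j},y,\omega)+\gamma_j(l)$. Then $(X,y,\omega)$ has law $Q$, and $X$ is causal for fixed $(y,\omega)$. It suffices to prove the lemma for $X$: on the original space we can then draw $\gamma$ from its conditional law given $(X,y,\omega)$. Define
\[
\mathcal V(Z)=\E\Big[\log\frac{P(Z,y)}{Q(y)}+\sum_j\gamma_j(Z_j)\Big].
\]
Each maximum defining $X$ has mean zero, so $\E\sum_j\gamma_j(X_j)=H(x\mid y,\omega)$. Hence
\begin{equation}\label{eq:value}
\mathcal V(X)=-\kappa+I(y;\omega)\ge-\kappa.
\end{equation}

\emph{Step 2: sorting.} For $S\subseteq[n]$ let $F_{j,S}(l)=\Pp(X_j\le l\mid y_S,\gamma)$. Because $\gamma$ is independent of $(y,\omega)$, this depends only on $y_S$ and $\gamma_{\le j}$. Take one further independent uniform variable $U$ on $(0,1)$, and let $Z_{j,S}=F_{j,S}^{-1}(U)$ be the $U$-quantile. Then
\begin{equation}\label{eq:samelaw}
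(Z_{j,S},y_S,\gamma)\ \text{has the same law as}\ (X_j,y_S,\gamma).
\end{equation}

Consider an edge $i$ with endpoints $j,j'$, and a set $S$ containing $i$. The function $L_i(s)=\log\sigma((2y_i-1)s)$ is concave and $1$-Lipschitz. Among all couplings of two real distributions, the quantile coupling maximizes the mean of a concave function of the difference \citep[Section~2.2]{villani}. Applying this conditionally on $(y_S,\gamma)$ gives
\begin{equation}\label{eq:sorted}
\E L_i(\rho_{X_j}-\rho_{X_{j'}})\le\E L_i(\rho_{Z_{j,S}}-\rho_{Z_{j',S}}).
\end{equation}
Let $Z^q$ have coordinates $Z_{j,S_j^q}$. By \eqref{eq:samelaw}, the terms $\E[\log\Pi_j(\cdot)+\gamma_j(\cdot)]$ in $\mathcal V$ agree for $Z^q$ and $X$. For $q=\infty$, \eqref{eq:sorted} now gives $\mathcal V(Z^\infty)\ge\mathcal V(X)$.

For finite $q$, use $S=S_j^q\cup S_{j'}^q\cup\{i\}$, so that $S_j^q\subseteq S\subseteq S_j^{q+1}$. Replacing $Z_{j,S}$ by $Z_j^q$ in \eqref{eq:sorted} costs at most
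\begin{align*}
\E|\rho_{Z_{j,S}}-\rho_{Z_j^q}|&=\sum_{l<m}(\rho_{l+1}-\rho_l)\,\E|F_{j,S}(l)-F_{j,S_j^q}(l)|\\
&\le\sum_{l<m}(\rho_{l+1}-\rho_l)\,\|F_{j,S_j^{q+1}}(l)-F_{j,S_j^q}(l)\|_{L^2}.
\end{align*}
The sequence $F_{j,S_j^q}(l)$ is a $[0,1]$-valued martingale in $q$, so the squared norms of its increments sum to at most $1/4$. The average cost over $q=0,\dots,R-1$ is thus at most $(\rho_m-\rho_0)/(2\sqrt R)$. Sum over both endpoints of all edges and use \eqref{eq:value}. In both cases we obtain some $q\le R$ for which $Z=Z^q$ satisfies
\[
\mathcal V(Z)\ge-\kappa',\qquad\kappa'=\kappa+n(\rho_m-\rho_0)/\sqrt R.
\]

\emph{Step 3: the sorted vectors are close together.} Let $\hat x_j=F_{j,S_j^q}^{-1}(1/2)$ and $\varepsilon=\operatorname{sign}(U-1/2)$. Put $T(x)=m^{-1}\sum_j\beta_j(x_j-\E_{\Pi_j}x_j)$. We have $\varepsilon(Z_j-\hat x_j)=|Z_j-\hat x_j|$, and $\varepsilon$ is centered and independent of $\hat x_j$. Together with \eqref{eq:samelaw}, this gives
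\[
\E[\varepsilon T(Z)]=\frac1m\sum_j\beta_j\E|X_j-\hat x_j|.
\]
For fixed $(y,U)$ the vector $Z$ is causal. Apply \eqref{eq:gumbel}, then Jensen's inequality, then Hoeffding's lemma. For $\lambda>0$,
\[
\mathcal V(Z)+\lambda\E[\varepsilon T(Z)]\le\E\log\frac{\sum_xP(x,y)e^{\lambda\varepsilon T(x)}}{Q(y)}\le\max_\pm\log\E_\Pi e^{\pm\lambda T}\le\frac{\lambda^2\|\beta\|_2^2}8.
\]
Optimizing over $\lambda$ yields $\E[\varepsilon T(Z)]\le\|\beta\|_2\sqrt{\kappa'/2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Extra comparisons help little}

Consider $n$ base comparisons with labels $y$ and counts $N_a$, and a test comparison $(A,A',Y)$. Let $\cC=(G_n,(N_a)_{a\in[K]})$. Write $z_j$ for the arm at node $j$ and $d_j$ for the degree of $j$. All sequences of arms with the same counts are equally likely. So, given $\cC$, the arms with count $d\ge1$ are assigned to the nodes of degree $d$ by a uniformly random bijection, independently over $d$.

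Let $\nu(a)$ be the node of arm $a$, or $\emptyset$ if $N_a=0$. The risk of an oracle that is informed of the counts is
\[
\INF_n=H\big(Y\mid\cC,y,\nu(A),\nu(A')\big).
\]

\begin{proposition}\label{prop:stable}
If $k\ge n^{4/5}$, then $\INF_n\le\OPT_{n+k}+C(k/n)^{1/17}$.
\end{proposition}

\begin{proof}
Put $\delta=k/n$. Since $\INF_n\le\log2$, we may assume $\delta\le1/2$.

\emph{Step 1: the information in the extra data.} Draw $k$ extra comparisons. Define the \emph{address} of an arm $a$ to be $\nu(a)$ if $N_a\ge1$, and $a$ itself otherwise. Let $\omega$ consist of the $2k$ extra addresses and the $k$ extra labels.

Given $(\cC,z,y)$, the addresses are independent, and that of arm $a$ has probability $\pi_0(a)$. Compare this law with the $\cC$-measurable sub-probability measure that gives mass $d_j/(4n)$ to node $j$ and $\pi_0(a)/2$ to an unseen arm $a$. By Jensen's inequality and Lemma~\ref{lem:counts}(ii), the expected divergence for one address is at most
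\[
\log\Big(2+\sum_a4n\,\pi_0(a)^2\,\E\frac2{N_a+1}\Big)\le\log6.
\]
Each label adds at most $\log2$ to the information. Now put $\omega^+=(\omega,A',\nu(A'))$. The arm $A'$ is independent of the base and extra data, and $\nu(A')$ takes at most $2n+1$ values. Therefore
\begin{equation}\label{eq:info}
I(z,y;\omega^+\mid\cC)\le k\log72+\log(2n+1)\le C\delta n.
\end{equation}

\emph{Step 2: guessing win rates without the extra data.} Take $m=\lceil n^{1/4}\rceil$, offset $0$, and $\rho$ from Lemma~\ref{lem:quant}. Let $x_j$ be the level of $z_j$, and let $\Pi_j$ be its law given $\cC$. Apply Lemma~\ref{lem:sort} conditionally on $\cC$, with side information $\omega^+$ and $R=\infty$.

By the chain rule, $\E\kappa$ has three parts. The first is the divergence of the law of $x$ from $\Pi$. It is bounded by (F2), as there are at most $2\sqrt n$ distinct degrees. The second is the divergence of the labels given $x$. It is bounded by convexity and Lemma~\ref{lem:quant}. The third is $I(x,y;\omega^+\mid\cC)$. Since $\delta\ge n^{-1/5}$,
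\[
\E\kappa\le2\sqrt n\,m\log(2n+1)+\frac{Cn\log m}m+C\delta n\le C\delta n.
\]
Choose $t=\delta^{-1/2}$ and $\beta_j=\one\{d_j\le t\}\,d_j/(2n)$, so that $\|\beta\|_2^2\le t/(2n)$. Let $g_j=\hat x_j/m$ if $d_j\le t$. Otherwise let $g_j$ be the observed win fraction of node $j$. Lemmas~\ref{lem:sort} and~\ref{lem:counts}(iii) give
\[
\E\sum_j\frac{d_j}{2n}|g_j-w(z_j)|\le C\sqrt{t\delta}+\frac1m+\frac2{\sqrt t}\le C\delta^{1/4}.
\]

Now take a coarser quantization, with $m_0=\lceil\delta^{-1/8}\rceil$ and a uniform offset $u$ independent of everything so far. Write $c(a)$ for the coarse level of $a$, and put $c_j=c(z_j)$ and $\hat c_j=\lfloor m_0g_j+u\rfloor$. By \eqref{eq:offset},
\begin{equation}\label{eq:eta}
\eta:=\E\sum_j\frac{d_j}{2n}\one\{c_j\ne\hat c_j\}\le C\delta^{1/8}.
\end{equation}
Moreover, $\hat c_j$ is independent of $\omega^+$ given $(\cC,u,y)$.

\emph{Step 3: one test arm.} For variables $\xi$ and $\zeta$, let $\Delta(\xi;\zeta)$ be the expected total variation distance between their joint law and the product of their marginals, all conditional on $(\cC,u,y)$. Let $\xi=(\nu(A),c(A))$. We claim that
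\begin{equation}\label{eq:onearm}
\Delta(\xi;\omega^+)\le\epsilon:=C\delta^{1/16}\sqrt{\log(1/\delta)}.
\end{equation}
Within this step, conditional expectations and probabilities are always also conditioned on $(\cC,u)$. The probability of $\xi=(\emptyset,l)$ does not depend on $(y,\omega^+)$. For a node $j$,
\[
\Pp(\xi=(j,l)\mid y,\omega^+)=\E[\pi_0(z_j)\one\{c_j=l\}\mid y,\omega^+].
\]
Call the set of arms with a given positive count and a given coarse level a \emph{cell}. Let $\bar\pi_{j,l}$ be the average of $\pi_0$ over the cell with count $d_j$ and level $l$, omitting empty cells from all sums. By the triangle inequality and Jensen's inequality, $2\Delta(\xi;\omega^+)\le2E_1+E_2$, where
\begin{align*}
E_1&=\E\sum_{j,l}\big|\E[(\pi_0(z_j)-\bar\pi_{j,l})\one\{c_j=l\}\mid y,\omega^+]\big|,\\
E_2&=\E\sum_{j,l}\bar\pi_{j,l}\,\big|\Pp(c_j=l\mid y,\omega^+)-\Pp(c_j=l\mid y)\big|.
\end{align*}
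Put $\Sigma=\sum_a(\pi_0(a)-N_a/2n)^2$. By Lemma~\ref{lem:counts}(i), $\E\Sigma\le1/(2n)$.

\emph{Bound on $E_1$.} Let $f_a$ be $\pi_0(a)$ minus its cell average. Counts are constant on cells, so $\sum_af_a^2\le\Sigma$. Write $\mathbf c=(c_j)_j$. We have $E_1=\E\sum_js_jf_{z_j}$ for signs $s_j$ determined by $(\cC,u,\mathbf c,y,\omega^+)$.

Given only $(\cC,u,\mathbf c)$, the arms are arranged uniformly and independently within cells. Fix the signs. The contribution of one cell is then $2\sum_af_a(\one\{a\in S\}-\Pp(a\in S))$, where $S$ is a uniform subset of the cell of fixed size. These indicators are negatively associated \citep{joagdev}. In particular, for coefficients of one sign, the exponential moment of their linear combination is at most the product of the individual exponential moments. Separate the positive and negative $f_a$ by Cauchy--Schwarz and apply Hoeffding's lemma. For fixed signs, this gives
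\[
\log\E\big[e^{\lambda\sum_js_jf_{z_j}}\mid\mathbf c\big]\le\lambda^2\Sigma.
\]
Apply (F1) to the laws of $z$ given $(\mathbf c,y,\omega^+)$ and given $\mathbf c$. We obtain $E_1\le I_0/\lambda+\lambda/(2n)$, where
\[
I_0=I(z;y,\omega^+\mid\cC,u,\mathbf c)\le I(z;y\mid\cC,u,\mathbf c)+I(z,y;\omega^+\mid\cC)\le\frac{Cn\log m_0}{m_0}+C\delta n.
\]
Here the first information is at most the expected divergence of the true label law from the coarsely quantized one, which Lemma~\ref{lem:quant} bounds. The second is \eqref{eq:info}. Optimizing over $\lambda$ gives
\[
E_1\le\sqrt{2I_0/n}\le C\delta^{1/16}\sqrt{\log(1/\delta)}.
\]

\emph{Bound on $E_2$.} Let $e_{j,l}$ be the mean, given $(\cC,u)$, of the absolute difference appearing in $E_2$. Then
\[
e_{j,l}\le2\Pp(c_j=l\mid\cC,u),\qquad\sum_le_{j,l}\le4\Pp(c_j\ne\hat c_j\mid\cC,u).
\]
The second bound holds because $\hat c_j$ has the same law given $(y,\omega^+)$ as given $y$. By Jensen's inequality, $\sum_{j,l}\Pp(c_j=l\mid\cC,u)(\bar\pi_{j,l}-d_j/2n)^2\le\Sigma$. Split $\bar\pi_{j,l}$ into $d_j/2n$ and the remainder, and apply Cauchy--Schwarz to the remainder. Since $d_j\ge1$,
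\[
E_2\le4\eta+\Big(2\,\E\Sigma\cdot4\,\E\sum_j\one\{c_j\ne\hat c_j\}\Big)^{1/2}\le4\eta+\sqrt{8\eta}.
\]
With \eqref{eq:eta}, this proves \eqref{eq:onearm}.

\emph{Step 4: the test label.} Let $\xi'=(\nu(A'),c(A'))$. The pair $(\omega,\xi')$ is a function of $(\omega^+,u)$. By the triangle inequality, data processing and the symmetry between $A$ and $A'$,
\[
\Delta((\xi,\xi');\omega)\le\Delta(\xi;(\omega,\xi'))+\Delta(\xi';\omega)+\Delta(\xi;\xi')\le3\epsilon.
\]
By Lemma~\ref{lem:quant}, a label generated from the two coarse levels alone can be coupled to equal $Y$ except with probability $4/m_0$. Hence
\[
\Delta\big((\nu(A),\nu(A'),Y);\omega\big)\le3\epsilon+8/m_0.
\]
The offset is independent of the remaining variables and can now be dropped. If two joint laws are at total variation distance $s$, then their conditional laws are at average distance at most $2s$. So, with $\cF=(\cC,y,\nu(A),\nu(A'),\omega)$, fact (F3) gives
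\[
\INF_n\le H(Y\mid\cF)+\psi(6\epsilon+16/m_0)\le H(Y\mid\cF)+C\delta^{1/17}.
\]

Let $\mathcal B$ be the event that some test arm is absent from the base data but fills another extra or test slot. Then
\[
\Pp(\mathcal B)\le2(2k+1)\sum_a\pi_0(a)^2(1-\pi_0(a))^{2n}\le3\delta.
\]
Outside $\mathcal B$, the graph $G_{n+k+1}$ is determined by $\cF$. Also, $\cF$ contains all $n+k$ labels. Therefore
\[
H(Y\mid\cF)\le H(Y\mid\cF,\one_{\mathcal B},G_{n+k+1})+H(\one_{\mathcal B})+\Pp(\mathcal B)\log2\le\OPT_{n+k}+\psi(3\delta)+3\delta,
\]
by \eqref{eq:opt}. This completes the proof.
\end{proof}

\subsection{The cost of not knowing the instance}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The loss of the algorithm is at most $m^2+1$, so we may assume $n\ge64$. Then $v\le n/2$. Regard the test as comparison $n+1$. Let $y^{\mathrm b}$ be the first $n-v$ labels and $y^{\mathrm t}$ the last $v+1$.

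For $n-v\le t\le n$, exchanging comparisons $t+1$ and $n+1$ preserves the law of the data and the classes. Convexity of the loss therefore gives
\[
(v+1)\cR_n(\hat p)\le-\sum_{t=n-v}^n\E\log\mathsf M(y_{t+1}\mid y_1,\dots,y_t)=-\E\log\mathsf M(y^{\mathrm t}\mid y^{\mathrm b}).
\]
Let $\cC'$ consist of $G_{n+1}$ and the two counts of every named arm. Let $Q$ be the true law given $\cC'$. By the chain rule for divergence, the right side is at most
\[
H(y^{\mathrm t}\mid y^{\mathrm b},\cC')+\E\,\KL(Q_y\|\mathsf M_y)\le(v+1)\INF_{n-v}+\E\,\KL(Q_y\|\mathsf M_y).
\]
The last step uses subadditivity of entropy and the fact that conditioning reduces entropy.

Take the levels $x$ and values $\rho$ of Lemma~\ref{lem:quant}, with offset $0$. The model $\mathsf M$ selects this $\rho$ with probability $(m^3+1)^{-(m+1)}$. Under $Q$, the levels in a class of $q$ nodes are a uniform arrangement of a fixed multiset, independently across classes. Under $\mathsf M$, all $\binom{q+m}m$ histograms of the class are equally likely, and the arrangement is uniform given the histogram. Data processing, convexity and Lemma~\ref{lem:quant} give
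\[
\E\,\KL(Q_y\|\mathsf M_y)\le(m+1)\log(m^3+1)+\E\sum_{\text{classes}}\log\binom{q+m}m+\frac{C(n+1)\log m}m.
\]
Each summand is at most $\min\{q,m\}\log(q+m)$. At most $(m+1)^2$ classes have total degree at most $m$. The other classes together contain at most $(2n+2)/m$ nodes. The whole expression is thus at most $Cn^{3/4}\log n$, and so
\[
\cR_n(\hat p)\le\INF_{n-v}+Cn^{-1/20}\log n.
\]
Apply Proposition~\ref{prop:stable} with $n-v$ base comparisons and $v+k$ extra ones. Since $(v+k)/(n-v)\le C(n^{-1/5}+k/n)$, the theorem follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:policy}}\label{app:policy}

\begin{proof}
We show that every symmetric $\tilde r$ satisfies
\begin{equation}\label{eq:honest}
\E\sup_{\pi\in\mathcal P_\Lambda(\tilde r)}\big|W(\pi)-\E_{a\sim\pi}\hat r(a)\big|\le\frac{C(\Lambda+1)}{\log n}.
\end{equation}
This applies also to $\tilde r=\hat r$, and $\hat\pi_\ell\in\mathcal P_\Lambda(\hat r)$ for $\ell\le\Lambda$. Both claims then follow, because $\hat\pi_\ell$ maximizes the mean of $\hat r$ within its budget.

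For $S\subseteq[K]$, put
\[
\operatorname{Err}(S)=\sum_{a\in S}\pi_0(a)\Big(w(a)-\sum_b\pi_0(b)\hat p(a,b)\Big).
\]
Let $S_b=\{a:\tilde r(a)\ge\tilde r(b)\}$ and $\Xi=\max_b|\operatorname{Err}(S_b)|$. Draw $b_0\sim\pi_0$ and two fresh comparisons $(A_i,A_i',Y_i)$, $i=1,2$. Then
\[
\E\operatorname{Err}(S_{b_0})^2=\E\big[F\cdot(Y_1-\hat p(A_1,A_1'))\big],\qquad F=\one\{A_1,A_2\in S_{b_0}\}\,(Y_2-\hat p(A_2,A_2')).
\]
View $b_0,\dots,b_s$ as the first arms of further comparisons. Together with $\cD$ and $(A_2,A_2',Y_2)$, they form a dataset of size $n+s+2$. Both $F$ and $\hat p(A_1,A_1')$ are symmetric functions of this dataset and the query $(A_1,A_1')$, and $|F|\le1$. We may therefore replace $Y_1$ by the optimal symmetric prediction $\bar p$ for the larger dataset. By \eqref{eq:opt} and Theorem~\ref{thm:main},
\[
\E\operatorname{Err}(S_{b_0})^2\le\E|\bar p-\hat p(A_1,A_1')|\le\big(\cR_n(\hat p)-\OPT_{n+s+2}\big)^{1/2}\le Cn^{-1/170}.
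\]

Let $S$ attain $\Xi$. Since $|\operatorname{Err}(S')|\le\pi_0(S')$ for every set $S'$, we have $\pi_0(S)\ge\Xi$. Order $S$ by increasing $\tilde r$. With probability at least $\Xi/2$, the arm $b_0$ lies in $S$ and $\pi_0(S\setminus S_{b_0})\le\Xi/2$. In that case $|\operatorname{Err}(S_{b_0})|\ge\Xi/2$. Thus $\E\Xi^3\le Cn^{-1/170}$, and $\E\Xi\le Cn^{-1/510}$.

The sampling error $\Xi'=\sum_a\pi_0(a)|\hat r(a)-\sum_b\pi_0(b)\hat p(a,b)|$ has mean at most $s^{-1/2}$. Now let $\pi\in\mathcal P_\Lambda(\tilde r)$ have density $f=\pi/\pi_0$, and let $M>1$. We have $\min\{f,M\}=\int_0^M\one\{f>\tau\}\,d\tau$, and each nonempty set $\{f>\tau\}$ is some $S_b$. Hence
\[
\big|W(\pi)-\E_{a\sim\pi}\hat r(a)\big|\le M(\Xi+\Xi')+\pi(f>M).
\]
Since $f\log f\ge-1$, we have $\pi(f>M)\log M\le\Lambda+1$. Taking $M=n^{1/1020}$ proves \eqref{eq:honest}.
\end{proof}

\section{Proof of Theorem~\ref{thm:fast}}\label{app:fast}

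\begin{proof}
After splitting, all degrees are at most $D$. So the size of a pattern, and the number $B_h$ of possible patterns, are bounded in terms of $h$. This gives the running time.

Let $y$ be the training labels. Let $\cC$ consist of the pilot data, the number of slots of every named arm in the graph, and the split graph with its classes. Let $z_j$ be the arm at node $j$, and let $\omega$ list the arms at all copies. Sequences with equal counts are equally likely. So, given $\cC$, the arms in each class form a uniform arrangement of a fixed multiset, independently across classes.

\emph{Step 1: averaging competes with the local posterior.} For a blank edge $i$, let $y^{(i)}$ be the training labels in its pattern. Given $\cC$, the joint law of the arms at a list of distinct nodes depends only on their classes. Hence $\Pp(y_i=1\mid\cC,y^{(i)})$ is a function of $\cC$ and the pattern, and it is the same function for all $i$.

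The $v+1$ blank edges are exchangeable. The risk is thus the expected average loss when each blank label is predicted from the others. Suppose a pattern is shared by $q$ blank edges, of which $q_1$ have label $1$. Their total loss is
\[
q_1\log\frac{q+1}{q_1}+(q-q_1)\log\frac{q+1}{q-q_1}\le qH_2(q_1/q)+1.
\]
The term $qH_2(q_1/q)$ is the smallest total loss of any constant prediction on these edges. Consequently
\begin{equation}\label{eq:table}
\cR_n(\hat p_h)\le\frac1{v+1}\sum_{i\text{ blank}}H(y_i\mid\cC,y^{(i)})+\frac{B_h}{v+1}.
\end{equation}

\emph{Step 2: comparison with a product model.} Quantize with $m=h^3$ and an independent uniform offset $u$. Let $x_j$ be the level of $z_j$, and $\Pi_j$ its law given $(\cC,u)$. Let $P$ be the product model \eqref{eq:product} on the nodes of the split graph and its training edges.

Fix a slot of the graph, and let $A$ be its arm. Given $A=a$, Markov's inequality shows that the slot becomes a copy with probability at most $2n\pi_0(a)/D$. This event is independent of the pilot data. Apply Lemma~\ref{lem:counts}(ii) and (iii) to the pilot data with $t=h^{12}$:
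\[
\E\big[|\operatorname{color}(A)-w(A)|\,\one\{\text{the slot is a copy}\}\big]\le\frac1D+\frac2{h^6}+\frac{2n}D\cdot\frac{h^{12}+1}{2v}\le Ch^{-6}.
\]
By \eqref{eq:offset}, the probability that the slot is a copy whose level differs from $\lfloor m\operatorname{color}(A)+u\rfloor$ is at most $Ch^{-3}$. If a copy $j$ has error probability $p_j$ given $(\cC,u)$, Fano's inequality gives $H(\Pi_j)\le\psi(p_j)+p_j\log m$. By concavity,
\[
\E\sum_{j\text{ a copy}}H(\Pi_j)\le Cnh^{-3}\log h.
\]
Given $\omega$, the levels of the copies are fixed, while the at most $D$ classes of unsplit nodes remain uniformly arranged. Apply Lemma~\ref{lem:sort} conditionally on $(\cC,u)$, with side information $\omega$ and $R=D$. By (F2) and Lemma~\ref{lem:quant}, for $n\ge n_0(h)$,
\begin{equation}\label{eq:kappafast}
\E\kappa+\frac{nm\log m}{\sqrt D}\le Dm\log(2n+3)+Cnh^{-3}\log h\le Cnh^{-2}.
\end{equation}

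\emph{Step 3: local guesses.} Call a node \emph{frequent} if it is unsplit and has more than $h$ training slots. For a frequent node, let $g_j$ be its training win fraction and put $\beta_j=0$. For any other node, let $g_j=\hat x_j/m$ and let $\beta_j$ be the fraction of the $2(v+1)$ blank slots that belong to it.

Two distinct slots share a node that is not frequent only if they hold the same arm and that arm has at most $h$ training slots. By Lemma~\ref{lem:counts}(ii),
\[
\E\|\beta\|_2^2\le\frac1{2(v+1)}+\frac{h+1}{2(n-2v)}\le\frac{Ch}n.
\]
Now average $\E|g_j-w(z_j)|$ over the blank slots. The nodes that are not frequent contribute at most $Ch^{-1/2}+1/m$, by Lemma~\ref{lem:sort}, \eqref{eq:kappafast} and Cauchy--Schwarz. The frequent nodes contribute at most $2h^{-1/2}$, by Lemma~\ref{lem:counts}(iii).

Take a coarse quantization with $m_0=\lceil h^{1/4}\rceil$, a new independent uniform offset $u'$, and values $\rho'$ from Lemma~\ref{lem:quant}. For a blank edge $i$ with endpoints $j,j'$, define
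\[
\tilde p_i=\sigma\big(\rho'_{\lfloor m_0g_j+u'\rfloor}-\rho'_{\lfloor m_0g_{j'}+u'\rfloor}\big),\qquad p_i^\star=\sigma\big(r^\star(z_j)-r^\star(z_{j'})\big).
\]
By \eqref{eq:offset} and Lemma~\ref{lem:quant}, the average of $\E|\tilde p_i-p_i^\star|$ over blank edges is at most $Cm_0h^{-1/2}+4/m_0\le Ch^{-1/4}$.

\emph{Step 4: conclusion.} Given $\cC$, the variables $(\gamma,u,u')$ are independent of $(y,\omega)$. So $\E[\tilde p_i\mid\cC,y,\omega]$ is a function of $(\cC,y^{(i)})$. Also $\E[p_i^\star\mid\cC,y,\omega]=\Pp(y_i=1\mid\cC,y,\omega)$. It follows that
\[
\E\big|\Pp(y_i=1\mid\cC,y,\omega)-\Pp(y_i=1\mid\cC,y^{(i)})\big|\le2\,\E|\tilde p_i-p_i^\star|.
\]
The pair $(\cC,\omega)$ determines the unsplit comparison graph, so $H(y_i\mid\cC,y,\omega)\le\OPT_{n-2v}$. By (F3) and \eqref{eq:table},
\[
\cR_n(\hat p_h)\le\OPT_{n-2v}+\psi(Ch^{-1/4})+\frac{B_h}{v+1}.
\]
Corollary~\ref{cor:jump} gives $\OPT_{n-2v}\le\OPT_n+Cn^{-1/85}+Ch^{-1/17}$. Enlarging $n_0(h)$ completes the proof.
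\end{proof}

\section{Proofs of Propositions~\ref{prop:existing} and~\ref{prop:general}}\label{app:negative}

\begin{proof}[Proof of Proposition~\ref{prop:existing}]
Take $n$ common arms of probability $1/(2n)$ and reward $0$, and $n^3$ rare arms of probability $1/(2n^3)$ and reward $1$. Let $\mathcal E$ be the event that $A$ belongs to an isolated comparison, $A'$ is unseen, and $p(A,A')\ge1/2$. This event is determined by $(G_{n+1},y_1,\dots,y_n)$. By symmetry, $p(A,A')$ is the same for all unseen $A'$.

The expected number of isolated comparisons between common arms is $(e^{-2}/4+o(1))n$. The unseen rare arms always have mass at least $1/2-n^{-2}$. Hence $\Pp(\mathcal E)\ge e^{-2}/16-o(1)$.

Given $\mathcal E$, the arm $A$ is common with probability $1-o(1)$, and $A'$ is rare with probability at least $1/2-o(1)$. So for large $n$,
\[
\Pp(Y=1\mid\mathcal E)\le\tfrac12\big(\sigma(-1)+\tfrac12\big)+o(1)<0.4.
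\]
Thus $\E|p(A,A')-\bar p|\ge0.1\,\Pp(\mathcal E)$, and \eqref{eq:opt} gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Let $\pi_0$ be uniform on $K=\lceil n^{2/3}\rceil$ arms. Let a tournament $\mathcal T$ decide all comparisons between distinct arms. The test pair has appeared in the data with probability at most $2n/K^2=o(1)$. Averaging over a uniformly random $\mathcal T$ shows that any learner has risk at least $\log2-o(1)$ on some tournament.

Now fix $\mathcal T$ and consider its $K!$ relabelings. By a union bound, with probability at least $1-1/n$, every relabeling consistent with the data errs on a fresh pair of distinct arms with probability at most $O(K\log K/n)$. Clip the predictions of the consistent relabelings to $[1/n,1-1/n]$ and average them, predicting $1/2$ for self-comparisons. This learner is symmetric. By convexity its risk is $O(K\log^2n/n+1/K)=o(1)$. Hence $\OPT_n=o(1)$, uniformly in $\mathcal T$.
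\end{proof}

\end{document}
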